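# Multiple change-points in the spectrum: optimal rates under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

We study how accurately an unknown number of changes in the spectrum of a Gaussian series can be detected and located when nothing is known about its dependence. We first show that, for every spectral measure, the log-determinant of the Hankel matrix of the observations concentrates like a sum of independent variables, with absolute constants. This yields an estimator whose only input is a level $\alpha$. With probability at least $1-\alpha$ it reports no spurious change, whatever the sample size, the spectra and the dependence between segments. If the spectrum is multiplied by $e^{\delta}$, the change is located within $O(\delta^{-2})$ observations, uniformly over all spectral measures with infinite support. If it is multiplied by at least $e^{\delta}$ on an unknown frequency band, the rates are again those of white noise, apart from an additive term which is logarithmic in the dynamic range of the spectrum. Minimax lower bounds show that this term is necessary. No smoothness, mixing or ergodicity is assumed. A Szegő theorem for random Hankel determinants extends consistency, with bounded error, to every change between log-integrable spectral densities.

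*Keywords:* concentration inequality; detection of change-points; Hankel determinant; long-range dependence; minimax rate; Szegő limit theorem

## 1. Introduction

Changes in the spectrum of a time series are classically sought with quadratic forms of the observations: see Picard (1985) and Giraitis and Leipus (1992) for tests built on the integrated periodogram.

Lavielle and Ludeña (2000) treated an unknown number of changes in series which may have long memory. They minimized a penalized Whittle contrast, or a contrast made of band powers, obtained location errors of order $O_P(1)$, and pointed out that this rate is unaffected by the dependence. That statement concerns fixed spectra, however. The covariances must decay polynomially, the admissible penalties depend on the unknown exponent of decay, and a parametric model or a list of bands must be supplied. The difficulty is inherent in band powers. If the covariances behave like $u^{-\gamma}$ with $\gamma<1/2$, the empirical power of a band containing the pole converges at the rate $n^{-\gamma}$, which can be arbitrarily slow.

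Nonparametric procedures that need no list of bands have since been given by Preuss *et al.* (2015), Casini and Perron (2021), Mosaferi *et al.* (2025) and Ng *et al.* (2026), under weak dependence or smoothness of the spectra. Under long memory, Ben Hariz *et al.* (2007) obtained a bounded error for one change in a marginal distribution. Bardet and Guenaizi (2018) located changes of the memory parameter in a semi-parametric model, with an error bound growing like a power of $n$. For segments that are only stationary and ergodic, one change cannot be consistently told from none (see Ryabko 2019). For independent observations, by contrast, the optimal finite-sample rates are known. A jump $\delta$ in the mean, at distance $\Delta$ from its neighbours, is detectable when $\Delta\delta^2\gtrsim\log(n/\Delta)$, and it can then be located within $O(\delta^{-2})$ (Verzelen *et al.* 2023).

We prove that, for Gaussian series, these same rates hold for changes in the spectrum, *uniformly over the dependence structure*, provided that a change is measured by the ratio of the two spectra. If the spectral measure is multiplied by $e^{\delta}$, the only assumption is that its support is infinite. If it is multiplied by at least $e^{\delta}$ on an unknown band of relative width $w$, the change is detected as soon as

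$$
\Delta\ \gtrsim\ \frac1w\left(\frac{\log(n/(w\Delta))}{\delta^2}+D\right). \tag{1}
$$

Here $D$ is the average over the band of the logarithm of the ratio between the total variance and the level of the spectrum. Both terms in (1) are necessary. The location error does not depend on $n$ and has exponential tails. One estimator achieves all of this, with a universal threshold.

The quadratic form is replaced by $\log|\det(X_{a+b})_{0\le a,b<k}|^2$. Our basic result is that this statistic has fluctuations of order at most $\sqrt k$ under every stationary Gaussian law. The proof combines two old ideas. One is Carathéodory's representation of finitely many covariances by finitely many sinusoids, familiar from Pisarenko (1973). The other is the martingale method for random matrices whose independent ingredients have low rank (see Guntuboyina and Leeb 2009). Hankel matrices of the data are used for change detection in singular spectrum analysis (Moskvina and Zhigljavsky 2003), and spectra were compared through log-ratios by Coates and Diggle (1986). We know of no earlier bound of this kind that is uniform over all spectral measures. Our passage from local tests to a segmentation follows known lines, with scale-dependent thresholds as in Dümbgen and Spokoiny (2001) and a selection of the shortest significant intervals as in Pilliat *et al.* (2023) and Fryzlewicz (2024).

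Unlike Lavielle and Ludeña, we need each segment to be Gaussian. Our constants are far from sharp and are not proposed for numerical use.

Section 2 contains the results on Hankel determinants. The estimator is studied in Section 3, and the lower bounds are proved in Section 4.

## 2. Some preliminary results for Hankel determinants

We need to control both the fluctuations of the log-determinant and the response of its mean to a change of spectrum. The first is done in Theorem 2.1 and the second in Proposition 2.6.

Throughout, $C$ denotes a positive absolute constant which may change from line to line. We write $\mathbf m$ for the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\|\cdot\|_F$ for the Frobenius norm. Spectral densities are taken with respect to $\mathbf m$. For a complex sequence $x$ and $k\ge1$, set

$$
H_k(x)=(x_{a+b})_{0\le a,b<k},\qquad L_k(x)=\log|\det H_k(x)|^2 .
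$$

These depend on $x_0,\dots,x_{2k-2}$ only. We have

$$
L_k(cx)=L_k(x)+k\log|c|^2,\qquad L_k\big((z^sx_s)_s\big)=L_k(x)\quad\text{if }|z|=1. \tag{2}
$$

The polynomial $\det H_k$ is not identically zero on $\mathbb R^{2k-1}$. Hence $L_k$ is integrable under every non-degenerate Gaussian law on $\mathbb R^{2k-1}$ or $\mathbb C^{2k-1}$.

### 2.1. A concentration inequality valid for every spectrum

Put $c_0=2^{-13}$ and $\rho(y)=\min(y,y^2)$.

**Theorem 2.1.** *Let $(U_s)_{s\in\mathbb Z}$ be a complex sequence whose real and imaginary parts form a centred stationary Gaussian process in $\mathbb R^2$, and let $k\ge1$. Then either $\det H_k(U)=0$ almost surely, or $L_k(U)$ is integrable and, for all $y>0$,*

$$
P\big(|L_k(U)-EL_k(U)|\ge ky\big)\le 2e^{-c_0k\rho(y)} . \tag{3}
$$

**Remark.** The usual statistics have no such property. Suppose that $\Phi(cx)=\Phi(x)+\log c^2$, and that $\Phi$ is finite and continuous at the constant sequence $\mathbf 1$. Examples are the logarithm of the sample variance and the integrated log-periodogram. Take an ARIMA$(0,d,0)$ process of unit variance and let $d\uparrow1/2$. Then $\Phi$ converges in law to $\Phi(\mathbf 1)+\log\xi^2$, with $\xi$ standard normal, however large the sample is.

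*Proof.* We first reduce the process to $O(k)$ sinusoids. Let $\Gamma(h)$ be its $2\times2$ autocovariance matrix at lag $h$. By the spectral representation,

$$
\Gamma(h)=\int \operatorname{Re}\big(e^{ih\lambda}M(\lambda)\big)\,d\nu(\lambda),
$$

where $\nu$ is a finite measure and $M(\lambda)$ is Hermitian, non-negative and of trace one. Each $M(\lambda)$ is a convex combination of matrices $vv^*$ with $|v|=1$. So $(\Gamma(h))_{0\le h\le 2k-2}$ is $\nu(\mathbb T)$ times a point in the convex hull of the compact set

$$
\Big\{\big(\operatorname{Re}(e^{ih\lambda}vv^*)\big)_{0\le h\le 2k-2}:\ \lambda\in\mathbb T,\ v\in\mathbb C^2,\ |v|=1\Big\}\subset\mathbb R^{8k-4}.
$$

By Carathéodory's theorem, $\Gamma(h)=\sum_{j\le 8k}\operatorname{Re}(e^{ih\lambda_j}v_jv_j^*)$ for these lags, with suitable $\lambda_j\in\mathbb T$ and $v_j\in\mathbb C^2$. This is the autocovariance of $\sum_j\operatorname{Re}(\zeta_je^{is\lambda_j}v_j)$, where the real and imaginary parts of the $\zeta_j$ are independent standard normal variables. After relabelling, we may therefore assume that

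$$
U_s=\sum_{j=1}^{16k}\xi_j\big(a_je^{is\lambda_j}+b_je^{-is\lambda_j}\big),\qquad 0\le s\le 2k-2,
$$

with independent real standard normal $\xi_j$ and complex constants $a_j,b_j$.

The Hankel matrix of a geometric sequence has rank one. Thus $\xi_j$ multiplies a matrix of rank at most two, and $\det H_k(U)$ is a polynomial of degree at most two in each $\xi_j$. Assume that it is not the zero polynomial. Then $L=L_k(U)$ is integrable.

Next we examine one linear factor. Let $\xi,\xi'$ be independent standard normal variables, let $z\in\mathbb C$, and put $\sigma^2=1+|z|^2$. We claim that

$$
P(|\xi-z|\le\varepsilon\sigma)\le2\varepsilon,\qquad \varepsilon>0. \tag{4}
$$

We may take $\varepsilon\le1/2$. The real numbers $x$ with $|x-z|\le\varepsilon\sigma$ form an interval of length at most $2\varepsilon\sigma$, and it suffices to bound the normal density on it by $1/\sigma$. This bound is clear if $\sigma\le5/2$. Otherwise $|z|\ge0.9\sigma$, so $|x|\ge0.4\sigma$, and the density at $x$ is at most $1/(4|x|)\le1/\sigma$.

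By (4), $E|\xi-z|^{-1/2}\le2\sqrt2\,\sigma^{-1/2}$, while $E|\xi-z|^{1/2}\le\sigma^{1/2}$. The symmetric variable $R_z=\log(|\xi-z|/|\xi'-z|)$ therefore satisfies $E\cosh(R_z/2)\le3$. Since $\cosh(tu)-1\le t^2(\cosh u-1)$ for $|t|\le1$, we get

$$
Ee^{tR_z/2}\le e^{2t^2},\qquad |t|\le1. \tag{5}
$$

Finally, let $L^{(j)}$ be obtained from $L$ by replacing $\xi_j$ with an independent copy. For almost all values of the other variables, the determinant is a non-zero polynomial in $\xi_j$. Factorizing it shows that $L-L^{(j)}$ is a sum of at most two terms of the form $2R_z$. By (5) and the Cauchy–Schwarz inequality,

$$
E\big(e^{\theta(L-L^{(j)})}\mid \xi_l,\ l\ne j\big)\le e^{128\theta^2},\qquad|\theta|\le1/8 .
$$

The $j$th increment of the Doob martingale of $L$ is $E(L-L^{(j)}\mid\xi_1,\dots,\xi_j)$. By Jensen's inequality it obeys the same bound, conditionally on $\xi_1,\dots,\xi_{j-1}$. Hence $Ee^{\theta(L-EL)}\le e^{2048k\theta^2}$ for $|\theta|\le1/8$. Markov's inequality with $|\theta|=\min(1/8,\,y/4096)$ gives (3). □

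### 2.2. The expected log-determinant

Let $\nu$ be a finite measure on $\mathbb T$ with infinite support, and let $\nu'$ be the density of its absolutely continuous part. Let $V$ be the *circular* Gaussian process with spectral measure $\nu$, defined by

$$
EV_{s+h}\overline{V}_s=\int e^{ih\lambda}d\nu(\lambda),\qquad EV_sV_t=0 .
$$

Denote by $\Gamma_k(\nu)$ the covariance matrix of $(V_0,\dots,V_{2k-2})$, which is positive definite, and put $\mu_k(\nu)=EL_k(V)$.

**Lemma 2.2.** *Let $\delta\in\mathbb R$. If $\Gamma_k(\nu_2)\succeq e^{\delta}\Gamma_k(\nu_1)$, and in particular if $\nu_2\ge e^{\delta}\nu_1$, then $\mu_k(\nu_2)\ge\mu_k(\nu_1)+k\delta$.*

*Proof.* Let $V$ and $W$ be independent circular Gaussian vectors with covariances $\Gamma_k(\nu_1)$ and $\Gamma_k(\nu_2)-e^\delta\Gamma_k(\nu_1)$. For $|z|=1$, the vector $e^{\delta/2}V+zW$ is circular with covariance $\Gamma_k(\nu_2)$. The function $z\mapsto L_k(e^{\delta/2}V+zW)$ is subharmonic, so its mean over the unit circle is at least $L_k(V)+k\delta$. Take expectations. □

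In particular, $\mu_k(\nu)$ is a continuous function of $\Gamma_k(\nu)$.

The next result is a Szegő limit theorem. It shows that $L_k/k$ estimates the logarithm of the innovation variance, up to a universal centring. Thus $L_k$ plays the part of a minimized Whittle contrast, although no model is fitted. The result is not needed for the uniform rates.

**Proposition 2.3.** *Assume that $\log\nu'$ is integrable.*

*(i) For every $k$, $\ \mu_k(\nu)-\mu_k(\mathbf m)\ge k\int\log\nu'\,d\mathbf m$.*

*(ii) If measures $\nu_k$ with infinite support converge to $\nu$ in total variation, then*

$$
\limsup_{k\to\infty}\frac{\mu_k(\nu_k)-\mu_k(\mathbf m)}k\le\int\log\nu'\,d\mathbf m .
$$

*Proof.* (i) Let $h(z)=\sum_jh_jz^j$ be a polynomial with $h_0\neq0$. Let $\epsilon$ be a circular white noise of unit variance, and put $V^z_s=\sum_jh_jz^j\epsilon_{s+j}$. For $|z|=1$, the sequence $(z^sV^z_s)$ has spectral density $|h|^2$, so $EL_k(V^z)=\mu_k(|h|^2\mathbf m)$ by (2). Also $V^0=h_0\epsilon$. Subharmonicity in $z$ gives

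$$
\mu_k(|h|^2\mathbf m)\ge\mu_k(\mathbf m)+k\log|h_0|^2 .
$$

Apply this to the Taylor polynomials of the outer function with modulus $\sqrt{\nu'}$, for which $\log|h_0|^2=\int\log\nu'\,d\mathbf m$. By continuity, (i) holds for the measure $\nu'\mathbf m$. By Lemma 2.2 it holds for $\nu$.

(ii) We first control the small singular values of $H=H_k(\epsilon)$, by an estimate of Wegner type (see Sen and Virág 2011 for a related bound for Toeplitz matrices). Write $H=\sum_s\epsilon_sG_s$, where $G_s$ is the indicator of the $s$th antidiagonal. For $a>0$, set

$$
\Phi_a(H)=\log\det(H^*H+a),\qquad R=(H^*H+a)^{-1},\qquad\tilde R=(HH^*+a)^{-1}.
$$

The complex derivatives with respect to $\epsilon_s$ are

$$
\partial_s\Phi_a=\operatorname{tr}(RH^*G_s),\qquad\bar\partial_s\partial_s\Phi_a=a\operatorname{tr}(RG_s^*\tilde RG_s).
$$

Gaussian integration by parts yields

$$
a\,E\sum_s\operatorname{tr}(RG_s^*\tilde RG_s)=E\sum_s\epsilon_s\partial_s\Phi_a=E\operatorname{tr}(RH^*H)\le k .
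$$

Let $u=(1,e^{i\lambda},\dots,e^{i(k-1)\lambda})^{\mathsf T}$, so that $\sum_se^{is\lambda}G_s=uu^{\mathsf T}$. Since $H$ is symmetric, $\tilde R=\overline R$. By Parseval's identity and Jensen's inequality,

$$
\sum_s\operatorname{tr}(RG_s^*\tilde RG_s)=\int(u^{\mathsf T}R\bar u)(u^*\tilde Ru)\,d\mathbf m=\int(u^*\tilde Ru)^2d\mathbf m\ge(\operatorname{tr}R)^2 .
$$

Hence $E\operatorname{tr}R\le\sqrt{k/a}$. Integrating over $a\in(0,\eta^2k)$, we obtain for every $\eta>0$

$$
E\Phi_{\eta^2k}(H)\le\mu_k(\mathbf m)+2\eta k . \tag{6}
$$

By (2) we may assume that $\int\log\nu'\,d\mathbf m=0$. By the Kolmogorov–Szegő formula, the innovations $\epsilon$ of the process $V$ then form a circular white noise of unit variance. Choose $\phi_0=1,\phi_1,\dots,\phi_p$ such that

$$
E\Big|\sum_j\phi_jV_{s-j}-\epsilon_s\Big|^2\le\eta^4 .
$$

Construct $V$ and a process $V^{(k)}$ with spectral measure $\nu_k$ from a common Gaussian random measure with control measure $\nu+\nu_k$. Then $E|V_s^{(k)}-V_s|^2$ is the squared Hellinger distance between $\nu_k$ and $\nu$, which tends to zero.

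In $H_k(V^{(k)})$, replace each row $b\ge p$ by $\sum_j\phi_j\,(\text{row }b-j)$. The resulting matrix $M$ has the same determinant, and $E\|M-H\|_F^2\le(\eta^4+o(1))k^2$. The function $s\mapsto\log(s^2+\eta^2k)$ has Lipschitz constant $1/(\eta\sqrt k)$. By Mirsky's inequality, the singular values of $M$ and $H$ differ by at most $\sqrt k\,\|M-H\|_F$ in the $\ell^1$ norm. Therefore

$$
L_k(V^{(k)})\le\Phi_{\eta^2k}(M)\le\Phi_{\eta^2k}(H)+\|M-H\|_F/\eta .
$$

With (6), this gives $\mu_k(\nu_k)\le\mu_k(\mathbf m)+(3\eta+o(1))k$, and $\eta$ is arbitrary. □

### 2.3. Restriction to a frequency band

A real process becomes almost circular when it is filtered to a band of positive frequencies. We must show that the leakage from the other frequencies is harmless.

Let $F$ be a non-zero spectral measure, and let $f$ be the density of its absolutely continuous part. For an interval $B\subset[0,\pi]$ with $\mathbf m(B)=w>0$, define the *depth* of $F$ on $B$ by

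$$
D(F,B)=\frac1w\int_B\log^+\frac{F(\mathbb T)}{w f}\,d\mathbf m . \tag{7}
$$

For white noise the depth is $\log(1/w)$. For an ARIMA$(0,d,0)$ process with $0\le d<1/2$, it is at most $\log(1/w)+\log(1/(1-2d))+C$.

**Lemma 2.4.** *Let $0<\varphi\le1$ be a function on $\mathbb T$ with $A=-\int\log\varphi\,d\mathbf m<\infty$. For every polynomial $p$ of degree at most $N$ and every $r\in(0,1)$,*

$$
\int|p|^2\varphi\,d\mathbf m\ge r^{2N}e^{-2A/(1-r)}\int|p|^2d\mathbf m .
$$

*Proof.* Let $h$ be the outer function with $|h|^2=\varphi$ on the circle. The function $-\log|h|^2$ is harmonic and non-negative in the disc, and equals $A$ at the origin. By Harnack's inequality it is at most $2A/(1-r)$ on $|z|=r$. The left-hand side is at least the mean of $|ph|^2$ over $|z|=r$. The mean of $|p|^2$ over that circle is at least $r^{2N}\int|p|^2d\mathbf m$. □

Let $q\ge8$ be a power of two and let $1\le b\le q/2-2$. We call $I=[2\pi b/q,\,2\pi(b+1)/q]$ a *cell of order $q$*. Its neighbourhood is the open interval

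$$
\tilde I=\big(2\pi(b-1)/q,\ 2\pi(b+2)/q\big)\subset(0,\pi).
$$

Put $\chi(\lambda)=|\sin(q\lambda/2)/(q\sin(\lambda/2))|$. Let $\kappa$ be the probability measure on $\mathbb T$ with density proportional to $\chi^{2k}$, which is a Jackson kernel. Define the filter

$$
g(\lambda)=(\mathbf 1_I*\kappa)(\lambda)=\sum_{|u|\le k(q-1)}g_ue^{iu\lambda}.
$$

**Lemma 2.5.** *We have $0\le g\le1$ everywhere, $g\ge1/5$ on $I$, and $g^2\le4e^{-0.9k}$ outside $\tilde I$. As $k\to\infty$, $g$ tends to $1$ inside $I$, to $1/2$ at its endpoints and to $0$ elsewhere.*

*Proof.* We have $\chi\ge2/\pi$ for $|\lambda|\le\pi/q$, and $\chi\le\pi/(q|\lambda|)$ for $|\lambda|\le\pi$. Hence

$$
\kappa(|\lambda|\ge2\pi/q)\le\frac{(4\pi/q)4^{-k}}{(2\pi/q)(2/\pi)^{2k}}=2(\pi/4)^{2k},
$$

which gives the bound outside $\tilde I$.

The function $\chi$ decreases on $[0,2\pi/q]$ and is at most $1/2$ on $[2\pi/q,\pi]$. So its values on $[-\pi/q,\pi/q]$ dominate all its other values, and $\kappa([-\pi/q,\pi/q])$ is non-decreasing in $k$. For $k=1$ this mass is at least $4/\pi^2$, because $\int\chi^2d\lambda=2\pi/q$. Thus $g\ge\kappa([0,\pi/q])\ge2/\pi^2>1/5$ on $I$. Finally, $\kappa$ is symmetric and converges weakly to the point mass at zero. □

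Given $4kq$ consecutive observations $Y_{t+1},\dots,Y_{t+4kq}$, we filter and subsample them:

$$
U_s=\sum_ug_uY_{t+kq+qs+u},\qquad0\le s\le2k-2 . \tag{8}
$$

If $Y$ is a real centred stationary Gaussian process with spectral measure $F$, then Theorem 2.1 applies to $U$. We write $\Lambda_k(F)=EL_k(U)$, the cell being understood.

**Proposition 2.6.** *Let $F_1,F_2$ have finite depths on the cell $I$, and let $D$ be the larger one. If $k\ge C(1+D)$, then $\Lambda_k(F_1)$ and $\Lambda_k(F_2)$ are finite, and the following hold.*

*(i) If $F_2\ge e^\delta F_1$ as measures on $\tilde I$, then $\Lambda_k(F_2)-\Lambda_k(F_1)\ge k\delta-C\sqrt k$.*

*(ii) As $k\to\infty$, $\ k^{-1}\big(\Lambda_k(F_2)-\Lambda_k(F_1)\big)\to q\int_I\log(f_2/f_1)\,d\mathbf m$.*

*Proof.* Let $F$ be either measure, and put $\sigma^2=F(\mathbb T)$. Write $Y_t=\int e^{it\lambda}dZ(\lambda)$. By stationarity we may take $t+kq=0$ in (8). Then $U=V+W$, where

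$$
V_s=\int_{\tilde I}e^{iqs\lambda}g\,dZ,\qquad W_s=\int_{\mathbb T\setminus\tilde I}e^{iqs\lambda}g\,dZ .
$$

Since $\tilde I$ and $-\tilde I$ are disjoint, $V$ is circular. Its spectral measure $\nu_k(F)$ is the image of $g^2\mathbf 1_{\tilde I}F$ under $\lambda\mapsto q\lambda$. We claim that

$$
|\Lambda_k(F)-\mu_k(\nu_k(F))|\le C\sqrt k . \tag{9}
$$

The map $\lambda\mapsto q\lambda$ wraps $I$ exactly once around $\mathbb T$. Define $\varphi(q\lambda)=\min(1,f(\lambda)/(q\sigma^2))$ for $\lambda\in I$. Then $-\int\log\varphi\,d\mathbf m=D(F,I)$, and $\nu_k(F)\ge(\sigma^2/25)\varphi\,\mathbf m$ by Lemma 2.5. Lemma 2.4 with $r=e^{-0.1}$ shows that the smallest eigenvalue of $\Gamma_k(\nu_k(F))$ is at least

$$
(\sigma^2/25)\,e^{-0.4k-22D}.
$$

On the other hand, $\sum_{s=0}^{2k-2}E|W_s|^2\le8k\sigma^2e^{-0.9k}$. It follows that every real linear form $\psi$ on $\mathbb C^{2k-1}$ satisfies

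$$
\operatorname{var}\psi(W)\le\varepsilon^2\operatorname{var}\psi(V),\qquad\varepsilon^2=400k\,e^{-k/2+22D}.
$$

The ratio of the standard deviations of $\psi(U)$ and $\psi(V)$ thus lies in $[1-\varepsilon,1+\varepsilon]$. For $k\ge C(1+D)$, the vector $U$ is therefore non-degenerate, and the Kullback divergence between the laws of $U$ and $V$ is at most $Ck\varepsilon^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

By Theorem 2.1, each of $L_k(U)$ and $L_k(V)$ lies within $C\sqrt k$ of its own mean with probability at least $3/4$. So, with positive probability, $L_k(U)$ lies within $C\sqrt k$ of both means. This proves (9).

Under the assumption of (i), $\nu_k(F_2)\ge e^\delta\nu_k(F_1)$. Part (i) now follows from Lemma 2.2 and (9).

For (ii), Lemma 2.5 and dominated convergence show that $\nu_k(F)$ converges in total variation. The limit has density $f(\lambda)/q$ at the point $q\lambda$, for $\lambda\in I$. The density of $\nu_k(F)$ at that point is at least $g(\lambda)^2f(\lambda)/q$, and $\int_I\log g\,d\mathbf m\to0$. The two parts of Proposition 2.3 then give

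$$
\frac{\mu_k(\nu_k(F))-\mu_k(\mathbf m)}k\longrightarrow q\int_I\log(f/q)\,d\mathbf m .
$$

Use (9), and subtract the limits for $F_1$ and $F_2$. □

## 3. Nonparametric estimation in the presence of change-points

### 3.1. The model

We observe real variables $X_1,\dots,X_n$, and make a single standing assumption.

**Hypothesis 1.** *There are integers $0=t_0^*<t_1^*<\dots<t^*_{K^*}=n$ and non-zero spectral measures $F_1,\dots,F_{K^*}$ such that, for each $j$, the vector $(X_t,\ t^*_{j-1}<t\le t_j^*)$ is distributed as a stretch of a centred stationary Gaussian process with spectral measure $F_j$.*

Nothing is assumed about the joint law of different segments, which need not even be jointly Gaussian. All these quantities are unknown and may depend on $n$. For $1\le j<K^*$, put

$$
\Delta_j=\min(t_j^*-t^*_{j-1},\ t^*_{j+1}-t_j^*).
$$

We attach to a change a length $N_j(x)$, defined for $x\ge0$. Up to a constant, it will be the number of observations needed to see that change with error probability $e^{-x}$.

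**Definition 1.** Let $0<\delta\le1$.

(i) The point $t_j^*$ is a *gain change* of size $\delta$ if $F_j$ has infinite support and $F_{j+1}=cF_j$ with $|\log c|\ge\delta$. We then put

$$
N_j(x)=\frac{1+x}{\delta^2}.
$$

(ii) It is a *band change* with parameters $(\delta,w,D)$ if there is an interval $B\subset[0,\pi]$, with $\mathbf m(B)=w$, on which both measures have depth at most $D$ and on which either $F_{j+1}\ge e^\delta F_j$ or $F_j\ge e^\delta F_{j+1}$. We then put

$$
N_j(x)=\frac1w\left(\frac{x+\log(1/w)}{\delta^2}+D\right).
$$

(iii) It is a *regular change* if there is an interval on which $\log f_j$ and $\log f_{j+1}$ are integrable and not almost everywhere equal. We then put $N_j(x)=A_j(1+x)$, where $A_j\ge1$ depends only on $(F_j,F_{j+1})$ and is fixed in the proof of Lemma 3.1.

If several descriptions apply, any of them may be used. In (ii), neither the spectra nor their ratio need be continuous, and outside $B$ they may change in any way. Since $w\le1/2$, we always have $N_j\ge1$.

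### 3.2. The estimator

Let $\ell\in\{4,8,16,\dots\}$, and cut the time axis into blocks $\{(i-1)\ell+1,\dots,i\ell\}$. A *window of scale $\ell$* is a union of three consecutive blocks included in $\{1,\dots,n\}$. We say that it *contains the change* $t_j^*$ if it contains both $t_j^*$ and $t_j^*+1$.

A *channel* $c$ is either a cell of some order $q$, with its filter $g$, or the raw series, for which we take $q=1$ and $g\equiv1$. We give it the weight $\pi_c=1/(2q^2)$. These weights sum to less than one.

Let $J$ be a window of scale $\ell\ge4q$, and put $k=\ell/(4q)$. Compute (8) on the first and on the third block of $J$, obtaining $U^-$ and $U^+$. Set

$$
\hat\delta_c(J)=\frac{L_k(U^+)-L_k(U^-)}k,
$$

with the value $0$ if either determinant vanishes. The score of the window is

$$
S(J)=\max_{c:\ 4q\le\ell}\Big\{c_0k\,\rho\big(|\hat\delta_c(J)|/2\big)-\log(4/\pi_c)\Big\}.
$$

Given a level $\alpha\in(0,1)$, the estimator has two steps.

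*Selection.* A window of scale $\ell$ is *significant* if

$$
S(J)>2\log(n/\ell)+\log(1/\alpha).
$$

Go through the significant windows by increasing scale, and from left to right within a scale. Retain each one that is disjoint from those already retained. Let $\hat K-1$ be the number of retained windows.

*Refinement.* Start from a retained window. While the current window $J$ has scale $\ell>4$, consider the windows of scale $\ell/2$ whose middle block is included in $J$, and move to the leftmost one with the largest score. When scale $4$ is reached, report the first point of the middle block.

### 3.3. The number of change-points and the rate of convergence

We begin with the behaviour of a single score.

**Lemma 3.1.** *Assume Hypothesis 1, and let $x\ge0$.*

*(i) If $J$ contains no change, then $P(S(J)\ge x)\le e^{-x}$.*

*(ii) There is an absolute constant $C_1\ge4$ with the following property. Let $t_j^*$ be as in Definition 1. If $J$ has scale $\ell\ge C_1N_j(x)$, and its first and third blocks lie in segments $j$ and $j+1$ respectively, then $P(S(J)\le x)\le e^{-x}$.*

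*Proof.* Suppose that each outer block of $J$ lies in one segment and that neither determinant vanishes almost surely. Applying Theorem 2.1 to the two blocks separately gives

$$
P\big(|\hat\delta_c-E\hat\delta_c|\ge y\big)\le4e^{-c_0k\rho(y/2)} . \tag{10}
$$

In case (i), $U^-$ and $U^+$ have the same law. So either $\hat\delta_c=0$ almost surely, or (10) holds with $E\hat\delta_c=0$. The term of $S(J)$ indexed by $c$ thus reaches $x$ with probability at most $\pi_ce^{-x}$. Sum over $c$.

For (ii), suppose that some channel satisfies

$$
|E\hat\delta_c|\ge\delta/2,\qquad c_0k\delta^2/64\ge x+\log(4/\pi_c). \tag{11}
$$

By (10), $|\hat\delta_c|>\delta/4$ with probability at least $1-e^{-x}$, and then $S(J)>x$. It remains to find such a channel.

For a gain change, take the raw series. Since $F_j$ has infinite support, $U^-$ and $U^+$ are non-degenerate in $\mathbb R^{2k-1}$. By (2), $|E\hat\delta_c|\ge\delta$. So (11) holds when $\ell\ge C(1+x)/\delta^2$.

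For a band change, let $q$ be the power of two in $[4/w,8/w)$. Then $B$ includes the neighbourhood $\tilde I$ of some cell $I$ of order $q$. By (7), both depths on $I$ are at most $\log8+8D$. Proposition 2.6(i) gives $|E\hat\delta_c|\ge\delta/2$ as soon as $k\ge C(\delta^{-2}+D)$. Moreover, $k\ge\ell w/32$ and $\log(4/\pi_c)\le C\log(1/w)$. So (11) holds when $\ell\ge CN_j(x)$.

For a regular change, Lebesgue's differentiation theorem provides a cell $I$, of some order $q$, on which both logarithms are integrable and

$$
\bar\delta=q\int_I\log(f_{j+1}/f_j)\,d\mathbf m\ne0 .
$$

Take $\delta=\min(1,|\bar\delta|)$. By Proposition 2.6(ii), the first condition in (11) holds for all large $k$. So (11) holds when $\ell\ge A_j(1+x)$, for a suitable $A_j$. □

We can now state the main result.

**Theorem 3.2.** *There is an absolute constant $C_2$ such that the following holds for every $n$, every $\alpha\in(0,1)$ and every law satisfying Hypothesis 1. Call $t_j^*$ detectable if it is as in Definition 1 and*

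$$
\Delta_j\ge C_2\,N_j\Big(\log\frac n{\alpha\Delta_j}\Big). \tag{12}
$$

*There is an event $\Omega$, with $P(\Omega)\ge1-\alpha$, having the following properties.*

*(i) On $\Omega$, every retained window contains a change. In particular, $\hat K\le K^*$.*

*(ii) On $\Omega$, every detectable change is contained in exactly one retained window, which contains no other change. If all changes are detectable, then $\hat K=K^*$.*

*(iii) Let $t_j^*$ be detectable, and let $\hat t_j$ be the point obtained by refining its window. For all $x\ge0$,*

$$
P\big(\Omega\cap\{|\hat t_j-t_j^*|>C_2N_j(x)\}\big)\le e^{-x}.
$$

**Remark.** For gain changes, no feature of the spectrum enters these bounds. For band changes only the depth enters, and (12) is condition (1) when $\alpha$ is fixed. If the band is known, one may use only the corresponding channel, with weight one. The same proof then replaces $\log(1/w)$ by $1$ in $N_j$.

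**Remark.** Suppose that the spectra range over a fixed finite set, that all changes are regular, and that $\min_j\Delta_j/\log n\to\infty$. With $\alpha=1/n$, we obtain $P(\hat K=K^*)\to1$ and $\hat t_j-t_j^*=O_P(1)$. For Gaussian segments and regular changes, the conclusions of Lavielle and Ludeña (2000) on the number and the positions therefore hold with no decay of covariances, no model and no list of bands. They also hold for segments far shorter than $n$.

*Proof.* There are at most $n/\ell$ windows of scale $\ell$, and $\ell\le n/3$. By Lemma 3.1(i), the probability that some window without a change is significant is at most

$$
\sum_\ell\frac n\ell\cdot\alpha\Big(\frac\ell n\Big)^2\le\frac{2\alpha}3 .
$$

Let $t_j^*$ be detectable. Let $\ell_j$ be the power of two in $(\Delta_j/16,\Delta_j/8]$, and put

$$
y_j=2\log(16n/\Delta_j)+\log(1/\alpha).
$$

Then $y_j$ exceeds the threshold at scale $\ell_j$. If $C_2$ is large enough, (12) implies that $\ell_j\ge C_1N_j(y_j)$.

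For $4\le\ell\le\ell_j$, let $J_j(\ell)$ be the window of scale $\ell$ whose middle block contains the point $t_j^*$. It lies within $2\ell$ of $t_j^*$, and its outer blocks lie in segments $j$ and $j+1$. By Lemma 3.1(ii), $J_j(\ell_j)$ fails to be significant with probability at most $\alpha(\Delta_j/16n)^2$. Since $\sum_j\Delta_j\le n$, these probabilities sum to less than $\alpha/3$.

Let $\Omega$ be the event that no window without a change is significant and that $J_j(\ell_j)$ is significant for every detectable $t_j^*$. Then $P(\Omega)\ge1-\alpha$. Part (i) follows because the retained windows are disjoint.

On $\Omega$, the window $J_j(\ell_j)$ is retained or meets a retained window of scale at most $\ell_j$. In both cases, a retained window of scale at most $\ell_j$ lies within $5\ell_j<\Delta_j$ of $t_j^*$. It contains a change, which can only be $t_j^*$. This proves (ii).

For (iii), let $\ell^*$ be the smallest power of two not less than $C_1N_j(x+4)$. For each integer $r\ge0$ such that $\ell=2^r\ell^*\le\ell_j$, put $z_r=2^r(x+4)$. Since $N_j$ is affine with non-negative coefficients, $\ell\ge C_1N_j(z_r)$. Say that scale $\ell$ is *bad* if either

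- $S(J_j(\ell))\le z_r$; or
- some window of scale $\ell$ without a change, whose middle block lies in $(t_j^*-6\ell,\,t_j^*+6\ell)$, has score at least $z_r$.

There are at most $12$ windows of the second kind. By Lemma 3.1, some scale is bad with probability at most $13\sum_re^{-z_r}\le e^{-x}$.

Suppose that $\Omega$ occurs and that no scale is bad. Assume that the refinement has reached a window of scale $2\ell\le\ell_j$ containing the change $t_j^*$, with $\ell\ge\ell^*$. The candidates for the next move include $J_j(\ell)$, and all have their middle block in $(t_j^*-6\ell,\,t_j^*+6\ell)$. The chosen candidate has score greater than $z_r$, so it contains a change. It lies within $7\ell<\Delta_j$ of $t_j^*$, so this change is $t_j^*$.

By induction, the refinement passes through a window of some scale $\ell'\le\ell^*$ containing the change $t_j^*$. A move to scale $\ell$ extends the current window by at most $\ell$ on either side. Hence

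$$
|\hat t_j-t_j^*|\le3\ell'+\frac{\ell'}2+\frac{\ell'}4+\dots\le4\ell^*\le8C_1N_j(x+4)\le C_2N_j(x),
$$

provided that $C_2$ is large enough. □

### 3.4. Application to changes in the memory parameter

Suppose first that only the order of fractional integration changes:

$$
dF_{j+1}=|1-e^{i\lambda}|^{-2\varepsilon}dF_j,\qquad 0<|\varepsilon|\le1 .
$$

On $[\pi/2,\pi]$ this is a band change with $w=1/4$ and $\delta=|\varepsilon|\log2$. Under (12), the location error is of order $\varepsilon^{-2}+D$, where $D$ bounds the two depths on that band. The parametric rate is thus attained however rough the rest of the spectrum is.

Suppose next that the short-memory part may change as well. Assume that the spectra are absolutely continuous, with

$$
f_j(\lambda)=c_j|\lambda|^{-2d_j}e^{r_j(\lambda)},\qquad|r_j(\lambda)|\le M|\lambda|^\beta,\qquad0\le d_j\le\bar d<1/2,
$$

where the constants $c_j>0$ are arbitrary. Let $\varepsilon=|d_{j+1}-d_j|>0$. Take the largest $\lambda_0\le\pi/8$ such that $2M(8\lambda_0)^\beta\le\varepsilon/4$.

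On $(0,8\lambda_0]$, the function $\log(f_{j+1}/f_j)$ is within $\varepsilon/4$ of a monotone function which varies by $2\varepsilon\log2$ between $2\lambda_0$ and $4\lambda_0$. So, on one of the bands $[\lambda_0,2\lambda_0]$ and $[4\lambda_0,8\lambda_0]$, it has constant sign and modulus at least $\varepsilon/3$. This is a band change with $w\asymp\varepsilon^{1/\beta}$ and $D=O(\log(1/w))$. Under (12), Theorem 3.2 gives a location error of order

$$
\varepsilon^{-2-1/\beta}\log(1/\varepsilon),
$$

with constants depending only on $(M,\beta,\bar d)$. The estimator uses none of these parameters, and the bound does not depend on $n$. For linear processes with spectra of this form, the bound of Bardet and Guenaizi (2018) is at best of order $n^{(1+\beta)/(1+2\beta)}$.

## 4. Lower bounds

We now show that the lengths $N_j$ have the right order. Fix $0<\delta\le1/4$, $0<w\le1/2$ and $D\ge2\log(e/w)$. All laws below satisfy Hypothesis 1, and all band changes have parameters $(\delta,w,D)$.

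**Theorem 4.1.** *Let $1\le N\le n/4$. For a class of laws with a single change $t^*\in[n/4,3n/4]$, put*

$$
\mathcal R=\inf_{\hat t}\ \sup_P\ P(|\hat t-t^*|\ge N/2).
$$

*(i) For every given $F$ with infinite support, the class of changes from $F$ to $e^\delta F$ has $\mathcal R\ge\frac14e^{-N\delta^2/4}$.*

*(ii) For every given band of measure $w$, the class of band changes on it has $\mathcal R\ge\frac14e^{-8Nw\delta^2}$. If $w\le1/16$ and $N\le D/(256w)$, it has $\mathcal R\ge2/5$.*

*(iii) Let $1\le\Delta\le n/3$ be an integer, and put $M=(\lfloor n/\Delta\rfloor-2)\lfloor1/(2w)\rfloor$. Consider testing $K^*=1$ against two band changes, with all segments of length at least $\Delta$. For every test, the sum of the two maximal error probabilities is at least*

$$
1-\tfrac12M^{-1/4}\quad\text{if }\ \Delta\le\frac{\log M}{16w\delta^2},
\qquad\qquad
\tfrac9{10}\quad\text{if }\ w\le\tfrac1{16}\ \text{ and }\ \Delta\le\frac D{256w}.
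$$

**Remark.** By (i) and Theorem 3.2, the minimax location error for a gain change is of order $\delta^{-2}$ for *each* spectrum with infinite support, whether that spectrum is known or not. By (ii), the minimax error for a known band with $w\le1/16$ is of order $(\delta^{-2}+D)/w$. By (iii), both terms of the detection condition (1) are necessary. When the band is unknown, our location bound carries an extra factor $\log(1/w)$ in its first term. This term is needed for detection, but we have not proved that it is needed for location.

*Proof.* Write KL for the Kullback divergence and TV for the total variation distance. We use the standard inequalities (see Tsybakov 2009, Chapter 2)

$$
1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.
$$

If two laws have change-points $N$ apart, then $\mathcal R\ge(1-\mathrm{TV})/2$. For centred Gaussian laws whose covariances $\Sigma,\Sigma'$ have all their eigenvalues at least $\lambda_*$, symmetrizing the divergence gives

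$$
\mathrm{KL}\le\tfrac12\operatorname{tr}\big(\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big)\le\frac{\|\Sigma'-\Sigma\|_F^2}{2\lambda_*^2}. \tag{13}
$$

Put $t=\lfloor n/2\rfloor$. Given two spectra, let $\eta$ be the total variation distance between the corresponding laws of $N$ consecutive observations. Couple these two stretches maximally on $\{t+1,\dots,t+N\}$, and extend them to stationary Gaussian processes $Y$ and $Z$ by their conditional laws. The series that switches from $Y$ to $Z$ at $t$ and the series that switches at $t+N$ both satisfy Hypothesis 1. They coincide with probability $1-\eta$. Hence

$$
\mathcal R\ge(1-\eta)/2 . \tag{14}
$$

(i) The divergence between the two stretches is $\frac N2(e^{-\delta}-1+\delta)\le N\delta^2/4$, whatever $F$ is. Apply (14).

(ii) Let $\phi$ be the indicator of $B\cup(-B)$, and put $a=e^\delta-1\le2\delta$. Take

$$
X_s=\epsilon_s+\mathbf 1_{\{s>t^*\}}W_s,
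$$

where $\epsilon$ is a real Gaussian white noise of unit variance and $W$ is an independent Gaussian process with spectral density $a\phi$. Both depths are at most $\log(e/w)$. The covariances for $t^*=t$ and $t^*=t+N$ dominate the identity, and they differ only in $N$ rows and $N$ columns. By Parseval's identity, their squared Frobenius distance is at most $2N\cdot2wa^2$. By (13), $\mathrm{KL}\le8Nw\delta^2$, which gives the first bound.

For the second bound, take

$$
f_1=1-\phi+e^{-D/2}\phi,\qquad f_2=1-\phi+e^{1-D/2}\phi .
$$

Then $f_1\le f_2\le1$, and both depths are at most $D/2+\log(1/w)\le D$. Apply Lemma 2.4 with $\varphi=f_1$, $A=wD$ and $r=1-8w\ge e^{-16w}$. It shows that the covariances of $N$ consecutive observations have eigenvalues at least $e^{-D/4-32Nw}$. Their squared Frobenius distance is at most $6Nwe^{-D}$. For $Nw\le D/256$, (13) gives

$$
\mathrm{KL}\le3Nw\,e^{-D/2+64Nw}\le\frac{3D}{256}\,e^{-D/4}<\frac1{50}.
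$$

So $\eta\le1/10$, and (14) applies.

(iii) For the second bound, use the last coupling with $N=\Delta$, placed on $\{\Delta+1,\dots,2\Delta\}$. The series equal to $Z$ on this set and to $Y$ elsewhere has two band changes. It coincides with the stationary series $Y$ with probability at least $9/10$.

For the first bound, the null law is that of $\epsilon$. An alternative adds $W$ on one time block $\{(i-1)\Delta+1,\dots,i\Delta\}$, with $2\le i<\lfloor n/\Delta\rfloor$, and in one of $\lfloor1/(2w)\rfloor$ non-overlapping bands. This gives $M$ alternatives. Write their covariances as $\mathrm{Id}+Q_u$, and their likelihood ratios with respect to the null as $\mathcal L_u$.

We have $0\preceq Q_u$ and $\sum_uQ_u\preceq a\,\mathrm{Id}\preceq\frac12\mathrm{Id}$. So the eigenvalues of $Q_uQ_v$ lie in $[0,1/4]$, and a Gaussian integral gives

$$
E_0\,\mathcal L_u\mathcal L_v=\det(\mathrm{Id}-Q_uQ_v)^{-1/2}\le\exp\operatorname{tr}(Q_uQ_v).
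$$

For each $u$, the non-negative numbers $\operatorname{tr}(Q_uQ_v)$ sum to at most

$$
a\operatorname{tr}Q_u=2a^2w\Delta\le8w\delta^2\Delta\le\tfrac12\log M .
$$

The function $x\mapsto e^x-1$ is superadditive on $[0,\infty)$. Hence the $\chi^2$ divergence of the uniform mixture of the alternatives from the null is at most

$$
\frac1{M^2}\sum_{u,v}\big(e^{\operatorname{tr}(Q_uQ_v)}-1\big)\le M^{-1/2}.
$$

The total variation distance is then at most $\frac12M^{-1/4}$, which completes the proof. □

When $w=1/2$, the alternatives in the last construction are gain changes of white noise. For the detection of gain changes, white noise is therefore least favourable, up to an absolute constant, among all stationary Gaussian processes whose spectral measure has infinite support.
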